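# Almost Sure Global Optimality of the Lee–Seung Updates for NMF near Generic Rank-Two Data

Claude

*Autonomous unpublished manuscript*

**Abstract**—Convergence theorems for multiplicative updates in nonnegative matrix factorization (NMF) guarantee stationary limit points, but do not say how good these points are. In this paper, we give conditions under which the two original updates of Lee and Seung, with inner dimension two, reach a global optimum. For every nonnegative data matrix of rank two, the error tends to zero once it falls below the best rank-one error. For every data matrix sufficiently close to a generic positive matrix of rank two, the iterates converge linearly to a global optimal solution from almost every positive initial point. We also show that almost sure global optimality can fail at every rank above two, and at rank two for the dual I-divergence.

## 1. Introduction

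Nonnegative matrix factorization (NMF) approximates a nonnegative matrix by a sum of a few nonnegative matrices of rank one. Its best known algorithms are the multiplicative updates of Lee and Seung [1] for the Euclidean distance and the I-divergence, which Yang and Oja [2] extended to many other error functions.

The convergence theory of these updates is mostly about stationarity. Lin [3] and Gillis and Glineur [4] modified the Euclidean update so that its limit points are stationary. Takahashi, Katayama and Takeuchi [5] found a general condition under which the modification of [4] gives bounded iterates with stationary limit points; see also [6, 7]. Panageas et al. [8] obtained second-order stationarity for a different multiplicative scheme. These results leave open whether the updates find an exact factorization when one exists, even for data of rank two.

Some restriction on the data is to be expected, because Vandaele [9] has shown that Euclidean NMF with inner dimension two is strongly NP-hard. A nonnegative matrix of rank two always has an exact factorization of inner dimension two, which can be constructed directly [10]. The question here is whether the general-purpose updates find one. Unconstrained least-squares factorization has no spurious local minima [11], but nonnegativity constraints can create them in low-rank problems [12]. The closest positive results that we know concern the EM algorithm, to which the I-divergence update is closely related. Population EM is globally convergent for balanced mixtures of two Gaussians [13, 14]. Zhang, Poupart and Trimponias [15] studied how EM for two-component Bernoulli mixtures escapes from states in which one component has almost vanished, most completely for two binary features, that is, for $2\times2$ data.

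In this paper, we consider both Lee–Seung updates with inner dimension two, for matrices of any size. For data of rank two, we prove that every stationary point better than the best rank-one approximation is exact. We then prove convergence to a global optimum from almost every positive initial point, on an open set of data that contains almost all positive matrices of rank two. Finally, we give counterexamples for higher ranks and for the dual I-divergence. The last of these shows that global optimality does not follow from the conditions of [5].

## 2. NMF and Multiplicative Updates

Throughout, $X\in\mathbb R_+^{m\times n}$ has no zero row or column. Inequalities between matrices are entrywise, $\circ$ is the entrywise product, and $J$ is an all-ones matrix. We consider the problem

$$\text{minimize } D(W,H)=\sum_{ij}d(X_{ij},Y_{ij}),\quad Y=WH,\qquad\text{subject to } W\in\mathbb R_+^{m\times r},\ H\in\mathbb R_+^{r\times n}.\tag{1}$$

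We label the two error functions by $\beta\in\{1,2\}$, and write $G$ for the gradient of the error with respect to $Y$.

- For $\beta=2$ (Euclidean distance), $d(x,y)=\frac12(x-y)^2$ and $G=Y-X$.
- For $\beta=1$ (I-divergence), $d(x,y)=x\ln(x/y)-x+y$ and $G=J-Z$, where $Z_{ij}=X_{ij}/Y_{ij}$. We set $d(0,y)=y$, and $Z_{ij}=0$ if $X_{ij}=0$.

The gradients with respect to $W$ and $H$ are $\Lambda=GH^T$ and $M=W^TG$. A feasible point with finite error is *stationary* if

$$\Lambda\ge0,\qquad M\ge0,\qquad \Lambda\circ W=0,\qquad M\circ H=0 .$$

One iteration of the Lee–Seung update consists of the half-step

$$W_{ik}\leftarrow W_{ik}\,\mu_{ik},\qquad \mu_{ik}=\frac{\sum_jX_{ij}Y_{ij}^{\beta-2}H_{kj}}{Q_{ik}}=1-\frac{\Lambda_{ik}}{Q_{ik}},\qquad Q_{ik}=\sum_jY_{ij}^{\beta-1}H_{kj},\tag{2}$$

followed by the transposed half-step for $H$, which uses the new $W$. Positive matrices remain positive. A superscript $(l)$ denotes the value after $l$ iterations. The modified update of [4, 5] replaces each new entry by its maximum with a constant $\epsilon>0$.

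Let $E(X)$ be the optimal value of (1) for $r=1$. If $X>0$, the optimal product $R(X)$ is unique, positive and continuous in $X$. It is the leading term of the singular value decomposition for $\beta=2$, and it is $X\mathbf 1\mathbf 1^TX/\mathbf 1^TX\mathbf 1$ for $\beta=1$. The latter formula is also optimal when $X$ has zeros. For $X>0$,

$$Y=wh^T>0,\quad Gh=0,\quad G^Tw=0\quad\Longleftrightarrow\quad Y=R(X).\tag{3}$$

This follows from the Perron–Frobenius theorem for $\beta=2$, and by comparing row and column sums for $\beta=1$.

## 3. Global Optimality of the Updates

In Theorems 1–3, $r=2$ and $\beta$ is either 1 or 2. The first two theorems need no genericity.

**Theorem 1** Let $X$ have rank two. Every stationary point of (1) satisfies $WH=X$ or $D(W,H)\ge E(X)$. If $X>0$, every stationary point with $\operatorname{rank}WH=2$ satisfies $WH=X$.

**Theorem 2** Let $X$ have rank two. For every positive initial point, either $Y^{(l)}\to X$, or $D^{(l)}\ge E(X)$ for all $l$. If $X>0$, then $Y^{(l)}\to R(X)$ in the second case.

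The second case does occur, for example when the two initial components are equal. To show that it is exceptional, let $X_0$ be a positive matrix of rank two and write $R(X_0)=st^T$ with $s,t>0$. The matrix $X_0-st^T$ has rank one. For $\beta=1$, this is because it annihilates both $\ker X_0$ and $\mathbf 1$. By (3), we can therefore write

$$(X_0)_{ij}=s_it_j(1+p_iq_j),\qquad \sum_ia_ip_i=\sum_jb_jq_j=0,\tag{4}$$

where $a$ and $b$ are the probability vectors with $a_i\propto s_i^\beta$ and $b_j\propto t_j^\beta$.

**Assumption 1** No sum of the numbers $a_ip_i$ over a nonempty proper set of rows is zero, and no sum of the numbers $b_jq_j$ over a nonempty proper set of columns is zero.

In particular, all $p_i$ and $q_j$ are nonzero. By (3), every positive matrix of the form (4) has $R(X_0)=st^T$. For fixed $s$ and $t$, the assumption removes finitely many hyperplanes from the spaces of admissible $p$ and $q$. Hence it holds for almost all positive matrices of rank two.

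Our main result allows the data to be perturbed to a matrix of any rank.

**Theorem 3** Let $X_0$ be a positive matrix of rank two that satisfies Assumption 1. There is a neighborhood $\mathcal N$ of $X_0$ in $\mathbb R^{m\times n}$ such that the following hold for every $X\in\mathcal N$.

1. All global optimal solutions of (1) have the same product $Y^*$, and $Y^{(l)}\to Y^*$ for Lebesgue-almost every positive initial point.
2. Suppose also that no two rows and no two columns of $X_0$ are proportional. Then, for almost every positive initial point, $(W^{(l)},H^{(l)})$ converges to a positive global optimal solution. The distance to the limit is $O(\rho^l)$, where $\rho<1$ may depend on $X$ and on the initial point.

In the second part, all entries of all iterates have a common positive lower bound. A smaller $\epsilon$ is never active, so we obtain a statement about the algorithm of [4, 5].

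**Corollary 1** In the setting of part 2 of Theorem 3, draw a positive initial point from a distribution with a density. The probability that the modified update converges to a global optimal solution of the original problem (1) tends to one as $\epsilon\to0$.

The last theorem shows that the rank and the error function both matter. We call a sequence of positive pairs $(W,H)$ a *descent sequence* if each pair is joined to the next by a path of positive pairs on which the error never exceeds its value at the start of the path. Any update that minimizes a convex auxiliary function in one factor at a time has this property along line segments. This covers (2) and all updates satisfying the conditions of [5].

**Theorem 4** In each of the following cases there are a matrix $X$ of rank $r$, which is a product of positive factors of inner dimension $r$, and a nonempty open set of positive initial points from which every descent sequence has error bounded away from zero.

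1. The error is the Euclidean distance or the I-divergence, $r\ge3$, and $m=n=r+1$.
2. The error is the dual I-divergence $d(x,y)=y\ln(y/x)-y+x$, $r=2$, and $m=n=3$.

The next four sections prove these theorems. The letters $c$ and $C$ denote positive constants that may change from line to line.

## 4. Proof of Theorem 1

Fix a stationary point. The $2\times2$ matrix

$$N=W^T\Lambda=MH^T$$

is nonnegative and has zero diagonal.

**Lemma 1** For data of any rank, if row $i$ of $Y$ is positive, then row $i$ of $\Lambda$ is zero. The same holds for the columns of $Y$ and $M$.

**Proof** Suppose that row $i$ of $Y$ is positive and, say, $\Lambda_{i1}>0$. Then $W_{i1}=0<W_{i2}$, so $N_{21}>0$. Hence $M_{2j}>0$ for some $j$. This gives $H_{2j}=0$ and $Y_{ij}=0$, a contradiction. The other cases are symmetric. □

If $\operatorname{rank}Y\le1$, then $D\ge E(X)$. Theorem 1 therefore follows from the next two lemmas.

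**Lemma 2** If $\beta=2$ and $\operatorname{rank}X=\operatorname{rank}Y=2$, then $Y=X$.

**Proof** The matrices $A=W^TW$ and $B=HH^T$ are positive definite. The three matrices

$$XH^T=WB-\Lambda,\qquad W^TX=AH-M,\qquad P:=W^TXH^T=AB-N$$

are nonnegative. Since $P$ has the same diagonal as $AB$ and no larger off-diagonal entries, $\det P\ge\det AB>0$. Because $X$ has rank two, it follows that

$$X=(XH^T)\,P^{-1}\,(W^TX).\tag{5}$$

We use the nonnegativity of (5) to show that $N=0$.

Suppose that $N_{21}>0$. Among the rows with $W_{i1}=0<W_{i2}$, choose $i$ maximizing $\alpha=\Lambda_{i1}/W_{i2}$. The sum of $W_{i2}^2$ over these rows is at most the squared distance from the second column of $W$ to the span of the first, which is $\det A/A_{11}$. Likewise, among the columns with $H_{2j}=0<H_{1j}$, choose $j$ maximizing $\alpha'=M_{2j}/H_{1j}$. The two expressions for $N_{21}$ give

$$A_{11}N_{21}\le\alpha\det A,\qquad B_{22}N_{21}\le\alpha'\det B.\tag{6}$$

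Row $i$ of $XH^T$ is $W_{i2}(B_{12}-\alpha,\ B_{22})$, and column $j$ of $W^TX$ is $H_{1j}(A_{11},\ A_{12}-\alpha')^T$. In particular, $0\le\alpha\le B_{12}$ and $0\le\alpha'\le A_{12}$. Since $\operatorname{adj}P=\operatorname{adj}B\operatorname{adj}A+N$, equation (5) yields

$$\begin{aligned}0\le\frac{X_{ij}\det P}{W_{i2}H_{1j}}={}&-\alpha B_{22}(\det A+A_{12}\alpha')-\alpha'A_{11}(\det B+B_{12}\alpha)\\&+A_{11}B_{22}N_{21}+(B_{12}-\alpha)(A_{12}-\alpha')N_{12}.\end{aligned}$$

Together with (6), this gives

$$A_{11}B_{22}N_{21}\le A_{12}B_{12}N_{12},$$

which also holds when $N_{21}=0$. Exchanging the two components gives $A_{22}B_{11}N_{12}\le A_{12}B_{12}N_{21}$. As $A_{12}^2<A_{11}A_{22}$ and $B_{12}^2<B_{11}B_{22}$, these inequalities force $N=0$.

A nonzero row of $\Lambda$ must now correspond to a zero row of $W$. But such a row of $\Lambda$ is a row of $-XH^T\le0$. Hence $\Lambda=0$, and similarly $M=0$. Equation (5) becomes $X=WB(AB)^{-1}AH=WH$. □

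**Lemma 3** If $\beta=1$ and $\operatorname{rank}X=\operatorname{rank}Y=2$, then either $Y=X$, or $X$ has a zero entry and $D=E(X)$.

**Proof** Scale $X$ and $Y$ so that the entries of $X$ sum to one. As is well known, the identities $\sum_kW_{ik}\Lambda_{ik}=0$ and $\sum_kH_{kj}M_{kj}=0$ say that $X$ and $Y$ have the same row sums $a_i$ and column sums $b_j$. As in (4), we have

$$X_{ij}=a_ib_j(1+p_iq_j),\qquad Y_{ij}=a_ib_j(1+u_iv_j),$$

where $p,q,u,v$ are nonzero and $a^Tp=a^Tu=b^Tq=b^Tv=0$. Let $u_-<0<u_+$ be the smallest and largest entries of $u$.

*Signs.* Put $\gamma_i=\sum_jb_jv_j(Z_{ij}-1)$. The matrix $GY^T=\Lambda W^T$ is nonnegative with zero diagonal. Dividing its $(i,i')$ entry by $a_{i'}$ and subtracting the corresponding diagonal expression gives $(u_i-u_{i'})\gamma_i\ge0$ for all $i'$. Consequently $u_i\gamma_i\ge0$, and $\gamma_i=0$ if $u_i=0$.

Multiplying $Z_{ij}(1+u_iv_j)=1+p_iq_j$ by $b_jv_j$ and summing gives

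$$\gamma_i+u_i\sum_jb_jZ_{ij}v_j^2=p_i\,\omega,\qquad \omega:=\sum_jb_jq_jv_j.\tag{7}$$

If $\omega=0$, multiplying (7) by $u_i$ shows that $u_iv_j=0$ whenever $X_{ij}>0$. Then $X$ has a zero entry. Moreover, $Y$ agrees with $ab^T$ on the support of $X$ and has the same total sum, so $D=E(X)$.

Otherwise we may assume $\omega>0$, after changing the signs of both $u$ and $v$. Then (7) shows that $u_i$ and $p_i$ have the same sign, zero included. Here we use that if $p_i=0$, then row $i$ of $X$ is positive, so the coefficient of $u_i$ in (7) is positive. It follows that $\sum_ia_ip_iu_i>0$. The transposed argument shows that $v_j$ and $q_j$ have the same sign. Write $u_i=\rho_ip_i$ and $v_j=\sigma_jq_j$ with $\rho_i,\sigma_j>0$.

*Magnitudes.* Define

$$F_{ij}=a_ib_ju_iv_j(Z_{ij}-1),\qquad S=\sum_{ij}F_{ij}\ln(\rho_i\sigma_j).$$

If $Y_{ij}>0$, then

$$F_{ij}=\frac{a_ib_j\,\rho_i\sigma_j\,p_i^2q_j^2}{1+u_iv_j}\,(1-\rho_i\sigma_j).$$

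If $Y_{ij}=0$, then $X_{ij}=0$ and $\rho_i\sigma_j=1$. Thus every term of $S$ is nonpositive, and it vanishes only if $X_{ij}=Y_{ij}$. It remains to show that $S=0$.

Let $e_i=a_iu_i\gamma_i$ and $e'_j$ be the row and column sums of $F$, so that $S=\sum_ie_i\ln\rho_i+\sum_je'_j\ln\sigma_j$. The vector $b\circ v$ lies in the row space of $H$. By Lemma 1, $e_i=0$ unless row $i$ of $Y$ contains a zero, and similarly for $e_j'$. This finishes the proof if $Y>0$.

In general, the zeros of $Y$ form at most two rectangular blocks, given by $u_i=u_\pm$ and $v_j=-1/u_\pm$. On each block $\rho_i\sigma_j=1$, so $\rho_i$ has a constant value $\rho_\pm$ there. Let $c_\pm$ be the sum of $e_i$ over the rows of the block minus the sum of $e'_j$ over its columns. For an absent block, put $c_\pm=0$ and $\rho_\pm=1$. Then $S=c_+\ln\rho_++c_-\ln\rho_-$. We have $c_++c_-=\sum_ie_i-\sum_je_j'=0$, and

$$\frac{c_+}{u_+}+\frac{c_-}{u_-}=\sum_ia_i\gamma_i+\sum_jv_je_j'=\sum_{ij}v_j(X_{ij}-Y_{ij})=0 .$$

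Since $u_-\ne u_+$, both $c_+$ and $c_-$ vanish. Hence $S=0$. □

## 5. Proof of Theorem 2

We first remove the scaling freedom. Fix positive vectors $\bar a$ and $\bar b$. A *state* is a nonnegative tuple $x=(\pi_k,w_k,h_k)_{k=1,2}$ with $\bar a^Tw_k=\bar b^Th_k=1$. It represents

$$Y=\pi_1w_1h_1^T+\pi_2w_2h_2^T,\qquad W=(\pi_1w_1,\ \pi_2w_2),\qquad H=(h_1,\ h_2)^T.$$

We allow $\pi_k=0$, so a state retains the directions of a vanished component. The multiplier $\mu_k=(\mu_{ik})_i$ depends only on $X$, $Y$ and $h_k$. The half-step (2) therefore acts on states by

$$\pi_k\leftarrow\pi_k\,\bar a^T(w_k\circ\mu_k),\qquad w_k\leftarrow\frac{w_k\circ\mu_k}{\bar a^T(w_k\circ\mu_k)}.\tag{8}$$

We call a state with finite error an *equilibrium* if

$$Gh_k\ge0,\qquad G^Tw_k\ge0,\qquad w_k^TGh_k=0\qquad(k=1,2).$$

Every equilibrium represents a stationary point. The converse holds if $\pi_1,\pi_2>0$.

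The next lemma applies the convergence argument of Absil, Mahony and Andrews [16] in the usual square-root coordinates of the orthant. It uses the Łojasiewicz inequality: if $\Phi$ is real analytic near $z$, there are $\theta\in[1/2,1)$ and $C$ such that $|\Phi(y)-\Phi(z)|^\theta\le C\|\nabla\Phi(y)\|$ for $y$ near $z$.

**Lemma 4** For data of any rank and every positive initial point, one of the following holds.

- (A) The states converge to an equilibrium with $\pi_1,\pi_2>0$.
- (B) $\min(\pi_1^{(l)},\pi_2^{(l)})\to0$.

If $X>0$ and (B) holds, then one fixed $\pi_k$ tends to zero, and $Y\to R(X)$ along both full steps and half-steps.

**Proof** The auxiliary functions of [1] show that the half-step (2) decreases the error by at least

$$\sum_{ik}W_{ik}Q_{ik}\,\varphi(\mu_{ik}),$$

where $\varphi(\mu)=\frac12(\mu-1)^2$ for $\beta=2$ and $\varphi(\mu)=\mu\ln\mu-\mu+1$ for $\beta=1$. Hence $Y$ and the states are bounded. For $\beta=1$, $Y$ is also bounded away from zero on the support of $X$, so the multipliers are bounded. In both cases we obtain $\varphi(\mu_{ik})\ge c(\mu_{ik}-1)^2$ and $cW_{ik}\le Q_{ik}\le C$.

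Put $d_l=D^{(l)}-D^{(l+1)}$. These bounds and their transposes show that each half-step of iteration $l$ changes each component $\pi_kw_kh_k^T$ by at most $C\sqrt{d_l}$. They also give, at $x^{(l)}$,

$$\sum_{ik}W_{ik}\Lambda_{ik}^2+\sum_{kj}H_{kj}M_{kj}^2\le Cd_l.\tag{9}$$

The bound on the second sum is first obtained after the $W$ half-step. It transfers to $x^{(l)}$ because this half-step fixes $H$ and changes $M$ by $O(\sqrt{d_l})$.

Suppose that (B) fails. Then there is a limit point $x^*$ with $\pi_1^*,\pi_2^*>0$. Let $D^*$ be its error. The left side of (9) is one quarter of the squared gradient norm of $\Phi(U,V)=D(U\circ U,V\circ V)$, which is analytic near the point corresponding to $x^*$. Whenever $x^{(l)}$ is near $x^*$, we thus have $(D^{(l)}-D^*)^\theta\le C\sqrt{d_l}$. By concavity,

$$\|x^{(l+1)}-x^{(l)}\|\le C\sqrt{d_l}\le C'\left[(D^{(l)}-D^*)^{1-\theta}-(D^{(l+1)}-D^*)^{1-\theta}\right].$$

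Summing from an iterate sufficiently close to $x^*$ shows that the orbit never leaves this neighborhood and has finite length. It therefore converges to $x^*$, and so do the half-steps.

By (9), complementarity holds at $x^*$. If $\Lambda^*_{ik}<0$, then $(w_k^*)_i=0$, while eventually $\mu_{ik}\ge1+c$. The denominator in (8) tends to one because $\pi_k^*>0$. Hence the positive numbers $(w_k^{(l)})_i$ eventually increase, a contradiction. The same argument applies to $M$, which proves (A).

Now suppose that $X>0$ and (B) holds. After a $W$ half-step, every row of $Y$ has norm at least $c$. For $\beta=1$, its row sums equal those of $X$. For $\beta=2$, the new value of $W_{ik}$ is at least $cW_{ik}/(W_{i1}+W_{i2})$. Columns behave in the same way after an $H$ half-step.

Thus $\pi_1+\pi_2\ge c$. The increments of $\pi_k$ tend to zero, so one fixed $\pi_k$ tends to zero. Every limit point of $Y$ has rank one and no zero row or column, so it is positive. By (9) and (3), it equals $R(X)$. □

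**Lemma 5** If $X>0$, every equilibrium with $\operatorname{rank}Y\le1$ has $Y=R(X)$.

**Proof** For $\beta=1$, finite error gives $Y>0$. For $\beta=2$, we have $Yh_k\ge Xh_k>0$ and $Y^Tw_k>0$, which again gives $Y>0$. Write $Y=wh^T$ with $w,h>0$. Since $h$ is a nonnegative combination of the $h_k$, we have $Gh\ge0$. Also $w^TGh=\sum_k\pi_kw_k^TGh_k=0$. Hence $Gh=0$, and similarly $G^Tw=0$. Now apply (3). □

We can now prove Theorem 2. In case (A), Theorem 1 shows that the limiting product is $X$ or the limiting error is at least $E(X)$. In case (B), all limit points of $Y^{(l)}$ have rank at most one, so the limiting error is at least $E(X)$. The error is nonincreasing, which gives the first assertion. The assertion for $X>0$ follows from Theorem 1 and Lemmas 4 and 5. □

## 6. Proof of Theorem 3

Use the notation of (4), and choose $\bar a_i=a_i/s_i$ and $\bar b_j=b_j/t_j$. Write $w_k=s\circ f_k$ and $h_k=t\circ g_k$. Angle brackets denote averages of entrywise products with the weights $a$ or $b$. Thus $\langle f_k\rangle=\langle g_k\rangle=1$. When $X=X_0$ and $Y=st^T$, the multipliers are

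$$\mu_{ik}=1+p_i\langle qg_k\rangle.\tag{10}$$

Let $T_X$ be one iteration on states. For $X>0$, it is jointly analytic in $(X,x)$ near every state with $Y>0$, within the affine space given by the normalizations. This includes states with zero entries. By (10), the compact set

$$K=\{x:\ Y=st^T,\ \langle pf_k\rangle=\langle qg_k\rangle=0\text{ for }k=1,2\}$$

consists of fixed points of $T_{X_0}$. Let $K_k=\{x\in K:\pi_k=0\}$.

We will show that almost no orbit is trapped near $K$. The strategy of avoiding unstable fixed points is standard [17], but two difficulties arise here. First, the Jacobian of $T_X$ is singular everywhere, since the result of (2) does not depend on the scales of the rows of $W$. Second, the directions of a vanishing component are not known to converge. The following lemma handles both. It combines the classical invariant-cone method with the observation that the ranks of the iterated Jacobians stabilize.

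**Lemma 6** Let $L\subset K$ be compact and let $\lambda>1$. Suppose that at every $z\in L$ the Jacobian $A_z$ of $T_{X_0}$ has an eigenvalue of modulus greater than $\lambda$ and none of modulus $\lambda$. Then $L$ has an open neighborhood $U$ such that, for every $X$ sufficiently close to $X_0$, the positive states whose $T_X$-orbits eventually stay in $U$ form a null set.

**Proof** *Cones.* Let $P_z^+$ and $P_z^-$ be the spectral projections for the eigenvalues outside and inside the circle of radius $\lambda$. Define

$$\psi_z(v)=\sum_{k\ge0}\lambda^k\|A_z^{-k}P_z^+v\|-\sum_{k\ge0}\lambda^{-k}\|A_z^kP_z^-v\|,$$

where inverses are taken on the range of $P_z^+$. By compactness and the spectral gap, the series converge uniformly for $z\in L$ and bounded $v$. Thus $\psi$ is continuous. Each $\psi_z$ is positively homogeneous and takes a positive value. Shifting the indices gives

$$\psi_z(A_zv)\ge\lambda\psi_z(v)+2c_0\|v\|$$

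for some $c_0>0$.

Extend $\psi$ continuously to $z$ in a neighborhood of $L$, preserving homogeneity, and write $T=T_X$. By continuity there is $\delta>0$ such that

$$\psi_{Tx}(Ty-Tx)\ge\lambda\psi_x(y-x)+c_0\|y-x\|\tag{11}$$

whenever $x$ is near $L$, $X$ is near $X_0$, and $\|y-x\|\le\delta$.

Since $L$ consists of fixed points, we can choose $U$ and the neighborhood of $X_0$ so small that the following also hold for $x,y\in U$ with $\|y-x\|\le\delta$:

$$\|Tx-x\|\le\delta/4,\qquad \psi_{Tx}(Ty-Tx)\le\psi_x(y-x)+c_0\delta/2.\tag{12}$$

We may also assume that $\psi_x$ takes a positive value for every $x\in U$.

Let $\Sigma$ be the Borel set of points whose whole forward orbit lies in $U$. We claim that

$$x,y\in\Sigma,\quad\|y-x\|\le\delta\quad\Longrightarrow\quad\psi_x(y-x)\le0.\tag{13}$$

Otherwise (11) and (12) give $\|y-x\|\le\delta/2$, and hence $\|Ty-Tx\|\le\delta$. By induction the two orbits remain within distance $\delta$, while the value of $\psi$ grows by a factor of at least $\lambda$ at each step. This is impossible.

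*Ranks.* The positive states form a connected open set $\Omega$, and $T:\Omega\to\Omega$ is analytic. Write $\partial T^l$ for the Jacobian of $T^l$. Its maximal rank on $\Omega$ is nonincreasing in $l$, so it has a constant value $\nu$ for all $l\ge l_0$. By analyticity, almost every $x\in\Omega$ satisfies $\operatorname{rank}\partial T^l(x)=\nu$ for all $l\ge l_0$. Call such a point regular.

If $x$ is regular and $y=T^lx$, then $\partial T^{l+l_0}(x)=\partial T^{l_0}(y)\,\partial T^l(x)$ has rank $\nu$, whereas $\partial T^{l_0}(y)$ has rank at most $\nu$. Therefore

$$\operatorname{range}\partial T^{l+l_0}(x)=\operatorname{range}\partial T^{l_0}(y).\tag{14}$$

*Measure.* Fix $l$, and let $x$ be regular with $y=T^lx\in\Sigma$. Choose $v$ with $\psi_y(v)>0$. The infinitesimal form of (11) shows that $v'=\partial T^{l_0}(y)v$ satisfies $\psi_{T^{l_0}y}(v')>0$. By (14), $v'=\partial T^{l+l_0}(x)e$ for some $e\ne0$.

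By continuity, in a small ball around $x$, any two points that differ by a positive multiple of $e$ have images under $T^{l+l_0}$ that are within distance $\delta$ and give a positive value of $\psi$. By (13), the two images cannot both lie in $\Sigma$. Thus $T^{-l}(\Sigma)$ meets each line parallel to $e$ in at most one point of the ball, and it is null there by Fubini's theorem. Countably many such balls cover its regular points. Taking the union over $l$ completes the proof. □

**Lemma 7** The hypothesis of Lemma 6 holds, with a suitable $\lambda$, for $L=K_1$, for $L=K_2$, and for $L=\{z\}$ with any $z\in K\setminus(K_1\cup K_2)$.

**Proof** On $K_1$, group the variables as $\pi_1$, then $(\pi_2,f_2,g_2)$, then $(f_1,g_1)$. The Jacobian is block triangular, and its first diagonal block is 1.

The second block is the Jacobian of the update with $r=1$ at its optimum. For $\beta=1$, this update reaches $R(X_0)$ in one iteration, so the block is zero. For $\beta=2$, it is the power method. Its only nonzero eigenvalue is the squared ratio of the second singular value of $X_0$ to the first, which is less than one.

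By (10), the third block maps a perturbation $(\dot f,\dot g)$ to

$$\dot f'=\dot f+\langle q\dot g\rangle\,f_1\circ p,\qquad \dot g'=\dot g+\langle p\dot f'\rangle\,g_1\circ q .$$

It is the identity where $\langle p\dot f\rangle=\langle q\dot g\rangle=0$. On the two-dimensional quotient it has determinant one and trace

$$2+\langle f_1p^2\rangle\langle g_1q^2\rangle\ge2+\min_{ij}p_i^2q_j^2>2 .$$

Hence exactly one eigenvalue lies outside the closed unit disk, and it is bounded away from one uniformly on $K_1$. The same proof applies to $K_2$.

Now let $z\in K$ have $\pi_1,\pi_2>0$. It suffices to find one eigenvalue greater than one. At $z$ we have $\Lambda=M=0$. Since $Y$ has rank one, either $w_1=w_2=s$ or $h_1=h_2=t$. Let $\mathcal H$ be the Hessian of $D$ restricted to the positive entries of a pair $(W,H)$ representing $z$. We show that $\mathcal H$ has a negative eigenvalue. By symmetry, we may take $W=(s,s)$ and let $H$ have rows $\pi_kh_k^T$.

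Then $\pi_1g_1+\pi_2g_2=\mathbf 1$. If $g_1$ and $g_2$ had disjoint supports, $\pi_1g_1$ would be the indicator of a nonempty proper set of columns. The equation $\langle qg_1\rangle=0$ would then contradict Assumption 1. So some column $j$ of $H$ is positive. Consider the direction with $\dot W_{11}=\eta$, $\dot H_{1j}=1$, $\dot H_{2j}=-1$, and all other entries zero. The second derivative of $D$ in this direction is $2\eta G_{1j}+O(\eta^2)$. Since $p_1q_j\ne0$, we have $G_{1j}\ne0$, and this derivative is negative for a suitable $\eta$.

The face on which the zero entries remain zero is invariant. Linearizing the two half-steps on this face shows that $\zeta>1$ is an eigenvalue of the unnormalized update exactly when

$$\begin{pmatrix}(\zeta-1)\Delta_1+\mathcal H_{WW}&\sqrt\zeta\,\mathcal H_{WH}\\ \sqrt\zeta\,\mathcal H_{HW}&(\zeta-1)\Delta_2+\mathcal H_{HH}\end{pmatrix}$$

is singular. Here $\Delta_1=\operatorname{diag}(Q_{ik}/W_{ik})$, and $\Delta_2$ is its analogue for $H$. This symmetric matrix has a negative eigenvalue at $\zeta=1$ and is positive definite for large $\zeta$. Hence it is singular for some $\zeta>1$. Passing to states removes only the scaling directions, whose eigenvalue is one. □

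**Lemma 8** Let $U$ be a neighborhood of $K_k$. If $X$ is sufficiently close to $X_0$, every positive orbit with $\pi_k\to0$ eventually stays in $U$.

**Proof** Put $f=f_k$, $g=g_k$, $\xi=\langle pf\rangle$, $\omega=\langle qg\rangle$ and $V=\xi\omega$. By Lemma 4, $Y\to R(X)$, which is close to $st^T$. By compactness, it suffices to show that for a given $\tau>0$ and all $X$ close enough to $X_0$, eventually $|\xi|,|\omega|\le\tau$.

If we freeze $X=X_0$ and $Y=st^T$, the two half-steps are

$$f'=\frac{f\circ(\mathbf 1+\omega p)}{1+\xi\omega},\qquad g'=\frac{g\circ(\mathbf 1+\xi'q)}{1+\xi'\omega},\tag{15}$$

and each multiplies $\pi_k$ by its denominator. These denominators are bounded away from zero because $X_0>0$. For any $\eta>0$ and all $X$ close enough to $X_0$, the true multipliers eventually differ from those in (15) by at most $\eta$.

Under (15),

$$\xi'-\xi=\omega\,\frac{\langle fp^2\rangle-\xi^2}{1+\xi\omega},$$

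and the change in $\omega$ is analogous. So neither half-step decreases $V$. Let $\Gamma(f,g)\ge0$ be the total increase. If $\Gamma=0$ and $(\xi,\omega)\ne(0,0)$, then $p$ is constant on the support of $f$ and $q$ is constant on the support of $g$, because no $p_i$ or $q_j$ is zero. In that case $|V|\ge\kappa:=\min_{ij}|p_iq_j|>0$.

By compactness, we can choose $v\in(0,\kappa/2)$ such that

$$|V|\le v,\quad\Gamma\le3v\quad\Longrightarrow\quad|\xi|,|\omega|\le\tau.\tag{16}$$

Moreover, $\Gamma$ has a positive lower bound on $\{v/2\le|V|\le2v\}$. The true orbit eventually satisfies $V^{(l+1)}=V^{(l)}+\Gamma^{(l)}+O(\eta)$. For small $\eta$, each of the conditions $V\ge v$ and $V\ge-v$ is therefore preserved from then on. One of the following three cases holds for all large $l$.

If $V\ge v$, both half-steps increase $\pi_k$ when $\eta$ is small. This contradicts $\pi_k\to0$.

If $V<-v$, then $V$ is also negative at the half-steps, since a half-step can decrease it by only $O(\eta)$. Each half-step changes only one of $\xi$ and $\omega$, so their signs are constant. Also $|\omega|\ge v/\max_i|p_i|$. For small $\eta$, the ratio $f_i/f_{i'}$ then decays geometrically whenever $p_i\omega<0<p_{i'}\omega$. Thus $f$ concentrates on the indices with $p_i\omega>0$, and eventually $V>0$. This is a contradiction.

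In the remaining case, $|V|\le v$ and $\Gamma\le2v+O(\eta)\le3v$. Now (16) applies. □

We now combine the lemmas.

*The optimal product.* Let $\mathcal M$ be the manifold of matrices of rank two. Its tangent space at $WH$ consists of the matrices $\dot WH+W\dot H$. For $X=X_0$, the error restricted to $\mathcal M$ has a nondegenerate minimum at $X_0$. By the implicit function theorem, there is a neighborhood $\mathcal V\subset\mathcal M$ of $X_0$, consisting of positive matrices, that contains exactly one critical point $Y^*$ for each $X$ near $X_0$. This point is a nondegenerate local minimum.

By Lemma 1, every stationary point of (1) with product in $\mathcal V$ has product $Y^*$. Global optimal solutions exist because the states of bounded error form a compact set. Their error is at most that of a nonnegative factorization of $X_0$, which tends to zero as $X\to X_0$. Their products therefore lie in $\mathcal V$ and equal $Y^*$.

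*The other equilibria.* For $X=X_0$, Theorem 1 and Lemma 5 show that an equilibrium has $Y=X_0$ or $Y=st^T$. In the latter case, (10) gives $p_i\langle qg_k\rangle\le0$ for all $i$. Since $p$ takes both signs, $\langle qg_k\rangle=0$. Similarly $\langle pf_k\rangle=0$, so the equilibrium lies in $K$.

As $X$ ranges over a small closed ball around $X_0$, the pairs consisting of $X$ and an equilibrium form a compact set. For $\beta=2$, the identity $\sum_{ij}G_{ij}Y_{ij}=0$ gives $\|Y\|_F\le\|X\|_F$. For $\beta=1$, $Y$ has the same column sums $\chi_j$ as $X$. The inequalities $Gh_k\ge0$ give $G\chi\ge0$, and hence $Y_{ij}\ge X_{ij}\chi_j/\sum_{j'}\chi_{j'}$. So the equilibria are bounded, and their defining conditions pass to the limit. It follows that for $X$ near $X_0$, each equilibrium either has product $Y^*$ or lies in any prescribed neighborhood of $K$.

*Part 1.* By Lemmas 6 and 7, $K$ is covered by finitely many open sets, each of which eventually traps only a null set of initial states for every $X$ near $X_0$. We include among them one neighborhood of $K_1$ and one of $K_2$. Choose $\mathcal N$ so small that all equilibria with product other than $Y^*$ lie in this cover, and that Lemma 8 applies to these two neighborhoods.

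Consider an orbit for which $Y^{(l)}$ does not tend to $Y^*$. In case (A) of Lemma 4, it converges to a point in one of the open sets. In case (B), it eventually stays in one of them by Lemma 8. Its initial state therefore lies in a null set. Positive pairs $(W,H)$ are smoothly parametrized by their states and two positive scale factors, so the exceptional pairs also form a null set.

*Part 2.* Choose $\mathcal V$ so that none of its matrices has two proportional rows or columns. Suppose that $Y^{(l)}\to Y^*$. Then case (A) holds. Let $(W^*,H^*)$ represent the limiting state.

The first column of $W^*$ has at most one zero, since two zeros would give proportional rows of $Y^*$. Likewise, the second row of $H^*$ has at most one zero. They cannot both have a zero, because $Y^*>0$. The same holds with the indices 1 and 2 exchanged.

For a $2\times2$ matrix $B$, adding $(W^*B,-BH^*)$ to $(\dot W,\dot H)$ does not change $\dot WH^*+W^*\dot H$. By choosing $B_{21}$ and $B_{12}$, we can make $(\dot W,\dot H)$ vanish at all zeros of $(W^*,H^*)$. Thus variations of the positive entries already generate the tangent space of $\mathcal M$, and this remains true uniformly nearby. By (9) and nondegeneracy, for large $l$,

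$$D^{(l)}-D^*\le C\,\|\operatorname{grad}_{\mathcal M}D(Y^{(l)})\|^2\le C'\,(D^{(l)}-D^{(l+1)}).$$

Hence $D^{(l)}-D^*$ decays geometrically. So does $\operatorname{grad}_{\mathcal M}D$, at both full steps and half-steps, and with it $\Lambda$ and $M$. Since $Y^*>0$, the denominators in (2) are bounded away from zero in the normalized representation. All multipliers are therefore $1+O(\rho^l)$ for some $\rho<1$.

These are also the multipliers of the original, unnormalized iteration. Their infinite products converge geometrically to positive limits, which proves part 2. □

## 7. Proof of Theorem 4

*Part 1.* We start from the classical fact that $J-I_3$ has only trivial nonnegative $3\times3$ factorizations [18], whose short proof is included below. Let $B=(J-I_3)\oplus I_{r-3}$, and define

$$X_\delta=\left[\begin{pmatrix}B\\ \delta e_1^T\end{pmatrix}+\delta^2J\right]\left[(I_r,\ 0)+\delta^2J\right].$$

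For small $\delta>0$, this matrix has rank $r$, and $X_\delta\to B\oplus0$ as $\delta\to0$. Normalize all pairs so that each column of $W$ sums to one.

The matrix $B\oplus0$ has finitely many normalized factorizations of inner dimension $r$. Indeed, each rank-one component lies in one diagonal block, and the ranks of the blocks force exactly three components into $J-I_3$. Each of these covers at most two of its six nonzero entries, lying in one row or one column. They must therefore be the three rows or the three columns.

One such factorization is

$$z_0=\left(\begin{pmatrix}I_r\\0\end{pmatrix},\ (B,\ 0)\right).$$

Let $\mathcal B$ be the set of normalized nonnegative pairs in a small closed ball around $z_0$ that contains no other factorization. For the I-divergence, we have $d(x,y)\ge(\sqrt x-\sqrt y)^2$. For either error function, compactness now gives $\eta>0$ such that the error for $X_\delta$ exceeds $\eta$ on the boundary sphere, for all small $\delta$.

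Adding $\delta$ to every entry of $z_0$ gives a positive pair whose error tends to zero. Hence, for small $\delta$, there is a nonempty open set of positive initial points whose normalizations lie inside the ball and whose error is below $\eta$. No descent sequence from this set can leave $\mathcal B$.

It remains to show that $\mathcal B$ contains no exact factorization of $X_\delta$. Let $\bar X$ be the leading $r\times r$ block of $X_\delta$, and let $x^T$ consist of the first $r$ entries of its last row. If $WH=X_\delta$, then the top block $\bar W$ and the last row $w^T$ of $W$ satisfy

$$w^T=x^T\bar X^{-1}\bar W=\delta\,\big(e_1^TB^{-1}+O(\delta)\big)\bar W.$$

Since $(B^{-1})_{11}=-1/2$ and $\bar W$ is close to $I_r$, the first entry of $w$ is negative. This is impossible. By compactness, the error is bounded away from zero on $\mathcal B$.

*Part 2.* Let $X_\delta=uu^T+vv^T$, where $u=(1,3,\delta)^T$ and $v=(\delta,3,1)^T$. Then

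$$X_\delta\to\begin{pmatrix}1&3&0\\3&18&3\\0&3&1\end{pmatrix}.$$

Denote the two rank-one components of $WH$ by $A$ and $B$, and put $\chi=\min(A_{21},A_{23},B_{12},B_{32})$. The choice $A=e_2(3,9,3)$, $B=A^T$ has $\chi=3$, and its error tends to 2. For small $\delta$, there is therefore a nonempty open set of positive pairs with $\chi>1$ and error below $9/4$.

Take any sequence $\delta\to0$ and pairs with $\chi\ge1$ and error at most $9/4$. The components are bounded, so we may assume that they converge. Bounded error forces $Y_{13},Y_{31}\to0$. The limiting components have rank one and $\chi\ge1$, so $A$ is supported on row 2 and $B$ on column 2. In the limit, $Y_{11}=Y_{33}=0$, and these two entries contribute 2 to the error. If also $\chi=1$, then one of $Y_{21},Y_{23},Y_{12},Y_{32}$ tends to 1. It contributes a further $d(3,1)=2-\ln3>1/4$, which is impossible.

Consequently, for small $\delta$, no pair with error at most $9/4$ has $\chi=1$, and all such pairs with $\chi>1$ have error at least 1. A descent sequence from the open set above keeps $\chi>1$, so its error remains at least 1. □

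## 8. Conclusion

For inner dimension two, we have shown that both Lee–Seung updates reach a global optimum from almost every positive initial point whenever the data are sufficiently close to a generic positive matrix of rank two. For all nonnegative data of rank two, falling below the best rank-one error already guarantees convergence of the product to the data. Almost sure global optimality fails in general at higher ranks and for the dual I-divergence.

Our proof gives neither an explicit size for the neighborhood in Theorem 3 nor a bound on the time spent near the rank-one saddle points. We also do not know whether Assumption 1 can be removed, whether the results hold for rank-two data with inner dimension $r>2$, or whether they extend to the divergences with $1<\beta<2$.
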